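# Consistency of Bi-level Score Matching with Gaussian Variational Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level score matching (BiSM) [1] trains an energy-based latent variable model by fitting a variational posterior at a lower level and matching the resulting score estimate to the data at a higher level. It is known to be consistent when the variational family contains every model posterior. Deep models, however, are trained with a flexible energy and a Gaussian variational posterior. This paper determines how wrong the global minimizers of denoising BiSM can be in that regime. With the Fisher divergence at the lower level and two latent variables, *every* positive smooth density is the marginal of a global minimizer. This holds for any data, and even when the variational posterior must be $\varepsilon$-accurate at every input. For analytic $f$-divergences we prove a trichotomy. The worst total variation error of such a minimizer is $0$ for the inclusive KL divergence. It is $\Theta(\varepsilon)$ for any other $\alpha$-divergence, alone or added to the inclusive KL divergence. It is $1$ for all remaining divergences, including Jensen–Shannon. For the usual exclusive KL divergence, we find the exact set of marginals in every latent dimension.

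## 1 Introduction

An energy-based latent variable model (EBLVM) specifies a joint density of visible and latent variables up to a constant. Score matching [2, 3] removes the constant, but the score of the visible marginal still involves the posterior. BiSM, proposed by Bao et al. [1], substitutes a variational posterior, which is fitted in a lower level problem by minimizing a divergence.

The existing guarantees treat this substitution as a perturbation of exact inference. BiSM agrees with score matching if all model posteriors lie in the variational family [1]. Otherwise, the known bias bounds multiply a measure of posterior error by a constant that depends on the model [1, 4]. These results do not indicate which divergence to use, a problem left open in [1].

The deep models of [1, 4] combine a neural energy with a Gaussian variational posterior, so their natural idealization makes the *energy* nonparametric. Variational maximum likelihood remains consistent in this setting, because it minimizes a KL divergence between joint distributions. This suggests the following question:

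> *If the energy is unrestricted and the variational posterior is Gaussian, which lower level divergences force a global minimizer of BiSM to have the right marginal?*

Let $\mathrm{Err}(\varepsilon)$ be the worst total variation error of a global minimizer whose lower level loss is at most $\varepsilon$ at every input. With at least two latent variables, our answer is as follows (Theorems 2 and 3).

| Lower level divergence | $\mathrm{Err}(\varepsilon)$ |
|---|---|
| Inclusive KL | $0$ |
| Any other $\alpha$-divergence, plus a nonnegative multiple of the inclusive KL (e.g., exclusive KL, Hellinger, $\chi^2$, Jeffreys) | $\Theta(\varepsilon)$ |
| Every other analytic $f$-divergence with $f''>0$ (e.g., Jensen–Shannon, Le Cam) | $1$ |
| Fisher | $1$ |

Thus neither of the two divergences proposed for BiSM is consistent. With the exclusive KL divergence, the error is controlled by the quality of inference (see also Theorem 4). With the Fisher divergence, it is not controlled at all. In all of our counterexamples, both levels are solved exactly and the lower level solution is unique.

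## 2 Preliminaries

This section fixes the setting. All statements concern population objectives.

**Data and model** A data point $v_0\in\mathbb R^d$ is perturbed to $v\sim\mathcal N(v_0,\sigma^2I)$. The density $\rho$ of $v$ is positive and smooth, and it is the target of denoising score matching [3]. An EBLVM is an integrable function $\tilde p(v,h)=e^{-\mathcal E(v,h)}$, with $h\in\mathbb R^k$, that is smooth in $v$ and integrable in $h$ for each $v$. We write $p$ for its normalized visible marginal and $p_v$ for its posterior.

**Bi-level score matching** Let $\mathcal Q$ be either all nondegenerate Gaussians on $\mathbb R^k$ or those with diagonal covariance. Our results hold for both choices. An *encoder* is a smooth map $v\mapsto q_v\in\mathcal Q$. A model and an encoder form a *feasible pair* if, for every $v$, $q_v$ minimizes $\mathcal D(\cdot\|p_v)$ over $\mathcal Q$ with a finite value. The higher level objective of denoising BiSM is

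$$
\mathcal J_{Bi}=\mathbb E_{v_0,v}\,\mathbb E_{h\sim q_v}\Big\|\hat s(v,h)-\frac{v_0-v}{\sigma^2}\Big\|^2,\qquad \hat s(v,h)=\nabla_v\log\frac{\tilde p(v,h)}{q_v(h)}.
$$

A *global minimizer* is a feasible pair with the least value of $\mathcal J_{Bi}$. We call BiSM *consistent* if all global minimizers have $p=\rho$. We define $\mathrm{Err}(\varepsilon)$ as the supremum of $\mathrm{TV}(p,\rho)$ over global minimizers with $\sup_v\mathcal D(q_v\|p_v)\le\varepsilon$.

**Divergences** The Fisher divergence is $\mathcal D_F(q\|p)=\frac12\mathbb E_q\|\nabla_h\log(q/p)\|^2$. An $f$-divergence is $\mathcal D_f(q\|p)=\mathbb E_qf(p/q)$. We take $f$ real analytic on $(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$, and we put

$$
g(r)=rf'(r)-f(r).
$$

The $\alpha$-divergence $\mathcal D_\alpha$ has the generator $f_\alpha$ with $f_\alpha''(r)=r^{\alpha-2}$. In particular, $\mathcal D_0(q\|p)=\mathrm{KL}(q\|p)$ is the exclusive KL divergence and $\mathcal D_1(q\|p)=\mathrm{KL}(p\|q)$ is the inclusive one.

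**Regularity** For $f$-divergences, we only consider pairs such that, for each $v$, the ratio $r_v=p_v/q_v$ and $g(r_v)$ have a finite moment of some order greater than one under $q_v$. This justifies differentiation under the integral sign. All pairs that we construct satisfy it.

## 3 Analysis

### 3.1 Global Minimizers of BiSM

We first describe what the higher level alone imposes.

**Lemma 1.** (Form of the global minimizers, proof in Appendix A.1) *There is a constant $\mathcal J^*$, depending only on the data and $\sigma$, such that every model and encoder satisfy*

$$
\mathcal J_{Bi}=\mathcal J^*+\mathbb E_{\rho(v)q_v(h)}\|\hat s(v,h)-\nabla\log\rho(v)\|^2. \tag{1}
$$

*A feasible pair is a global minimizer if and only if $\tilde p(v,h)=\rho(v)q_v(h)e^{u(h)}$ for some function $u$, for all $v$ and almost all $h$. In that case, with $\ell(v)=\log\mathbb E_{q_v}e^u$,*

$$
p(v)\propto\rho(v)e^{\ell(v)},\qquad p_v=q_v\,e^{u-\ell(v)}. \tag{2}
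$$

So the higher level cannot see a reweighting $e^{u(h)}$ of the latent space. Consistency depends on whether optimality at the lower level forces $\ell$ to be constant.

At a global minimizer, $\hat s(v,h)$ equals the data score identically. Every minibatch therefore gives the same higher level loss as it would for a correct model with exact inference. Moreover, $\mathcal J^*$ is a lower bound for all pairs, feasible or not. Hence a global minimizer stays one in any smaller class that contains it. Under any smooth parameterization, it is also a fixed point of the algorithm of [1] with population gradients, for any number of unrolling steps.

### 3.2 The Fisher Divergence

Bao et al. [1] use the Fisher divergence to measure the accuracy of inference. We show that arbitrarily high accuracy, together with an optimal higher level loss, places no restriction on the marginal.

**Theorem 2.** (Every marginal is optimal, proof in Appendix A.2) *Let $\mathcal D=\mathcal D_F$ and $k\ge2$. For every positive smooth density $p^\star$ and every $\varepsilon>0$, there is a global minimizer with a $C^\infty$ energy such that $p=p^\star$ and, for every $v$:*

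1. *$q_v$ is the unique solution of the lower level problem;*
2. *$\mathcal D_F(q_v\|p_v)$, $\mathrm{KL}(q_v\|p_v)$ and $\mathrm{KL}(p_v\|q_v)$ are at most $\varepsilon$;*
3. *$p_v$ is a translate of one fixed strongly log-concave density.*

The proof finds a nearly Gaussian density whose log-ratio to its Fisher projection has a small constant slope in one direction. Translating both densities in that direction changes $\ell$ linearly and leaves every divergence between them unchanged.

### 3.3 A Trichotomy for $f$-Divergences

We next classify all the $f$-divergences of Sec. 2.

**Theorem 3.** (Trichotomy, proof in Appendix A.4) *Let $\mathcal D=\mathcal D_f$ and $k\ge2$.*

1. *If $f=bf_1$ with $b>0$, then BiSM is consistent.*
2. *If $f=af_\alpha+bf_1$ with $a>0$, $b\ge0$ and $\alpha\ne1$, put $\lambda=a/(a+b)$. Every global minimizer satisfies*
$$
p(v)\propto\rho(v)\big[1+\lambda\alpha(\alpha-1)\mathcal D_\alpha(q_v\|p_v)\big]^{-1/\alpha}, \tag{3}
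$$
*where for $\alpha=0$ the last factor means $e^{\lambda\mathrm{KL}(q_v\|p_v)}$. Moreover, $\mathrm{Err}(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$.*
3. *For every other $f$, $\mathrm{Err}(\varepsilon)=1$ for all $\varepsilon>0$. More precisely, for every smooth density $p^\star$ with $\log(p^\star/\rho)$ bounded, some global minimizer satisfies*
$$
\sup_v\mathcal D_f(q_v\|p_v)\le\varepsilon\quad\text{and}\quad\sup_v\Big|\log\frac{p(v)}{p^\star(v)}\Big|\le\varepsilon .
$$

*Part 1 and Eqn. (3) also hold for $k=1$.*

The idea of the proof is as follows. Put $H=\mathbb E_{q_v}g(r_v)$ and $T=\mathbb E_{q_v}[r_v^2f''(r_v)]$. Stationarity at the lower level yields

$$
d\ell=-\,dH/T. \tag{4}
$$

In the first two cases, $T$ is a function of $H$, so $\ell$ is determined by the current posterior error. In the third case, $H$ and $T$ can be varied independently. The encoder can then run around a small loop in the $(H,T)$ plane and gain a fixed amount of $\ell$ on each turn. The main work is to realize these loops exactly with Gaussians that are globally optimal at the lower level.

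For example, the Jensen–Shannon divergence has $f''(r)\propto1/(r+r^2)$ and falls in the third case. So does $\mathcal D_0+\mathcal D_{1/2}$, although both of its summands fall in the second.

For the exclusive KL divergence, Eqn. (3) says that BiSM learns the data density multiplied by the exponential of the inference gap. We can describe exactly which marginals arise.

**Theorem 4.** (Marginals under the exclusive KL divergence, proof in Appendix A.5) *Let $\mathcal D=\mathcal D_0$. If $k=1$, then BiSM is consistent. If $k\ge2$, then the marginals of global minimizers are exactly the smooth densities $p^\star$ with $\inf_vp^\star(v)/\rho(v)>0$. Each is attained with a $C^\infty$ energy and a unique lower level solution.*

In particular, a mixture of 1% of the data density and 99% of any smooth density is globally optimal.

## 4 Related Work

The closest results are in the two papers of Bao et al. The first [1] proves equivalence to score matching under exact inference. It also bounds the bias of the objective by the lower level loss, under Lipschitz and growth assumptions. The second [4] bounds the bias of the estimate $\mathbb E_{q_v}\nabla_v\log\tilde p$ by the square root of the KL or Fisher divergence, assuming bounded derivatives or bounded Stein factors. Givens et al. [5] extend that approach to missing data. For the pairs of Theorem 2, this estimate equals $\nabla\log\rho$ while the true score is $\nabla\log p^\star$. So such bounds cannot hold with model-independent constants, even at the optimum of both levels. In comparison, the positive parts of Theorem 3 are exact identities with no such constants.

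The excess term in Eqn. (1) is, up to a factor of two, the visible part of the joint Fisher divergence minimized by Fisher auto-encoders [6]. Wenliang [7] notes that this joint divergence does not bound the marginal one. The same work documents failures of variational score matching, including BiSM, on Gaussian VAEs, using experiments and equivalent autoencoding losses. It does not characterize the attainable marginals or classify the lower level divergences.

Divergences for variational inference have been compared through the bounds they give on the evidence [8] and through their variance estimates [9]. Amari [10] characterizes the $\alpha$-divergences by their Bregman structure, and Rubin [11] characterizes exact separable decompositions of the log-evidence. These criteria differ from ours. Our treatment of Eqn. (4) borrows the Carnot cycle and Carathéodory's contrast between integrability and accessibility [12]. The realization step uses classical Fourier deconvolution on a logarithmic scale.

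## 5 Examples

We give two finite-dimensional model classes, each containing the data distribution, in which the failure can be computed by hand.

### 5.1 Deep Boltzmann Machine

Lemma 1 and its proof also apply to discrete $h$. Take $v\in\mathbb R$, $h\in\{\pm1\}^3$ and

$$
\mathcal E(v,h;\theta)=\tfrac12v^2-v(h_1+h_2)-\theta(h_1-h_2)h_3,\qquad|\theta|<1/\sqrt2 .
$$

Let $\rho$ be the marginal at $\theta=0$, where the model is a Gaussian restricted Boltzmann machine. Use the exclusive KL divergence and product posteriors with means $m_i$. Up to a constant, the lower level objective is

$$
\textstyle\sum_iI(m_i)-v(m_1+m_2)-\theta(m_1-m_2)m_3,\qquad I'=\operatorname{artanh}.
$$

Its Hessian has eigenvalues at least $1-\sqrt2|\theta|>0$. The stationary point $(\tanh v,\tanh v,0)$ is therefore the unique minimizer. By Lemma 1 with $u=\theta(h_1-h_2)h_3$ up to a constant, every $\theta$ is globally optimal. However, $p(v)\propto e^{-v^2/2}(\cosh2v+\cosh2\theta)$ is correct only at $\theta=0$.

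### 5.2 Nearly Gaussian EBLVM

Let $\rho=\mathcal N(0,I)$ and $h=(x,y)$. With the bounded smooth function $\Psi$ and the small constants $\eta,\delta$ of Appendix A.2, take

$$
\mathcal E(v,h;\mu)=\tfrac12\|v\|^2+\tfrac12x^2+\tfrac12\big(y-x-\mu^\top v/\delta\big)^2-\eta\Psi(x)-\delta(x+y).
$$

Integrating out $y$ and then $x$ gives $p=\mathcal N(\mu,I)$. By Appendix A.2, the Fisher-optimal Gaussian encoder has a linear mean and a constant covariance. For all $\mu\in\mathbb R^d$, the higher level loss is $\mathcal J^*$ and the lower level loss has the same value, which is $O(\eta^2)$. Neither level carries any information about the mean of the model.

## 6 Conclusion and Discussion

With Gaussian variational posteriors, the lower level divergence determines what an optimal BiSM loss certifies. For $k\ge2$, the inclusive KL divergence is the only consistent choice among the divergences studied here. Minimizing it typically requires importance sampling or Markov chains [13]. Of the two choices in [1], only the exclusive KL divergence turns uniformly accurate inference into an accurate marginal.

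Adding the lower level loss to $\mathcal J_{Bi}$ restores consistency over unrestricted energies, since it forces $u$ to be constant. With the Fisher divergence, Theorem 2 shows that near-minimizers of this sum can still have arbitrary marginals.

Our results concern exact minimizers of the denoising objective, and they do not say which minimizer stochastic training selects. The counterexamples with small $\varepsilon$ use steep encoders. The energies built for Theorem 3 are smooth only off a subspace of codimension two. For $k=1$, we have settled consistency only for the two KL divergences.

## Broader Impact

This work is theoretical. It shows that both BiSM training curves can look ideal for a wrong model, so applications that rely on the learned density should validate it separately.

## A Proofs and Derivations

### A.1 Proof of Lemma 1

Given $v$, the variables $h$ and $v_0$ are independent, and $\mathbb E[(v_0-v)/\sigma^2\mid v]=\nabla\log\rho(v)$. Expanding the square conditionally on $(v,h)$ gives Eqn. (1), with

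$$
\mathcal J^*=\mathbb E\|\nabla\log\rho(v)-(v_0-v)/\sigma^2\|^2.
$$

The model $\rho(v)\mathcal N(h;0,I)$ with its exact posterior is feasible and attains $\mathcal J^*$. Hence a feasible pair is a global minimizer if and only if $\nabla_v\log[\tilde p/(\rho q_v)]=0$ almost everywhere. By smoothness in $v$, this means that for almost every $h$ the logarithm does not depend on $v$. Calling it $u(h)$ and integrating over $h$ gives Eqn. (2). ∎

### A.2 Proof of Theorem 2

**Construction.** Let $x\sim\mathcal N(0,1)$ have density $\varphi$. Take nonzero smooth functions $\beta_1,\beta_2$ with compact supports in $(0,1)$ and $(1,2)$, and put $U=(\beta_1'''+c\beta_2''')/\varphi$. Integration by parts gives

$$
\mathbb EU=\mathbb E[xU]=\mathbb E[x^2U]=0.
$$

Since $x^2-1$ has opposite signs on the two supports, we can choose $c$ such that $\mathbb E[(x^2-1)U^2]=0$. Also $\mathbb E[xU^2]>0$.

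Let $\Psi'=U$ and write $h=(x,y,h_3,\dots,h_k)$. For small $\eta>0$, set

$$
\delta=\tfrac12\eta^2\,\mathbb E[xU^2]>0,\qquad u(h)=\eta\Psi(x)+\delta(x+y).
$$

Let $q^t$ be the Gaussian under which $x,\ y-x-t,\ h_3,\dots,h_k$ are independent standard normals, and let $p^t\propto q^te^u$. Then $(q^t,p^t)$ is the translate of $(q^0,p^0)$ by $t$ in the coordinate $y$, and

$$
\mathbb E_{q^t}e^u=e^{\delta t}\,\mathbb E_{q^0}e^u. \tag{5}
$$

**Stationarity.** Put $\Phi_\eta(q)=\mathcal D_F(q\|p^0)=\frac12\mathbb E_q\|\nabla\log(q/q^0)-\nabla u\|^2$. The tangent directions of the Gaussian family at $q^0$ are the tilts $q\propto q^0e^{s\phi}$, where $\phi$ is a centered polynomial of degree at most two. The derivative of $\Phi_\eta$ at $s=0$ is

$$
\tfrac12\mathbb E_{q^0}\big[\phi\|\nabla u\|^2\big]-\mathbb E_{q^0}[\nabla\phi\cdot\nabla u].
$$

With $z=y-x$, we have

$$
\|\nabla u\|^2=\eta^2U^2+2\eta\delta U+2\delta^2,\qquad\nabla x\cdot\nabla u=\eta U+\delta,\qquad\nabla z\cdot\nabla u=-\eta U.
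$$

Using the independence of $x$ and $z$ and the vanishing moments of $U$, we obtain the following derivatives.

| $\phi$ | $x$ | $x^2-1$ | $z$ | $xz$ | $z^2-1$ |
|---|---|---|---|---|---|
| Derivative | $\frac12\eta^2\mathbb E[xU^2]-\delta$ | $\frac12\eta^2\mathbb E[(x^2-1)U^2]$ | $\eta\mathbb EU$ | $\eta\mathbb E[xU]$ | $2\eta\mathbb E[zU]$ |

All five are zero. For a centered monomial involving some $h_i$ with $i\ge3$, both $\phi$ and $\nabla\phi\cdot\nabla u$ have conditional mean zero given $(x,y)$. Hence $q^0$ is stationary.

**Global optimality.** If $\Phi_\eta(q)\le\Phi_\eta(q^0)$, the triangle inequality in $L^2(q)$ gives

$$
\sqrt{2\Phi_0(q)}\le2\|\nabla u\|_\infty=O(\eta).
$$

The Gaussian logarithmic Sobolev inequality [14] states that $\mathrm{KL}(q\|q^0)\le\|\Sigma_0\|_{\rm op}\,\mathcal D_F(q\|q^0)$, where $\Sigma_0$ is the covariance of $q^0$. Since $\mathcal D_F(q\|q^0)=\Phi_0(q)$, the mean and covariance of any such Gaussian $q$ tend to those of $q^0$ as $\eta\to0$.

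The same inequality shows that $\Phi_0$, as a function of the mean and covariance, has a positive definite Hessian at $q^0$. Also, $\Phi_\eta$ is a polynomial in $\eta$ with coefficients that are smooth in these parameters. So for small $\eta$ it is strictly convex on a fixed ball around $q^0$. The stationary point $q^0$ is therefore its unique global minimizer.

**Conclusion.** Let $q_v=q^{t(v)}$ with $t(v)=\delta^{-1}\log(p^\star(v)/\rho(v))$, and let $\tilde p=\rho q_ve^u$. By Eqn. (5) and Lemma 1, this is a global minimizer with $p=p^\star$.

We have $\nabla u=O(\eta)$ and $\nabla^2u=O(\eta)$ uniformly, and $|u|\le C\eta(1+|x|+|y|)$. For small $\eta$, these give the Fisher bound, strong log-concavity and, by dominated convergence, the two KL bounds. Finally, a rotation of $h$ makes $\Sigma_0$ diagonal and preserves all these properties. This covers both choices of $\mathcal Q$. ∎

### A.3 Auxiliary Lemmas for the Proof of Theorem 3

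Put $G(x)=g(e^x)$ and $W(x)=f(e^x)+G(x)^2$. Then $G(0)=0$, $G'(x)=e^{2x}f''(e^x)>0$, and $W(x)=O(x^2)$ near zero.

**Lemma 5.** *In case 3 of Theorem 3, the functions $1,e^x,G,G'$ are linearly independent.*

*Proof.* Suppose that $c_0+c_1e^x+c_2G+c_3G'=0$ nontrivially, so that $(c_2,c_3)\ne0$. Differentiate this identity.

If $c_3=0$, then $G'=be^x$. Otherwise $G''=\alpha G'+ce^x$ for some constants $\alpha,c$. For $\alpha\neq1$, this gives $G'=ae^{\alpha x}+be^x$, and positivity on $\mathbb R$ forces $a,b\ge0$. For $\alpha=1$, it gives $G'=(cx+b)e^x$, and positivity forces $c=0$. In each situation, $f$ falls in case 1 or case 2. ∎

**Lemma 6.** *There is $\varepsilon_0=\varepsilon_0(f,k)>0$ with the following property. Let $q$ be a Gaussian and $p=qr$ a positive density with $\mathbb E_qW(\log r)\le\varepsilon_0$. Suppose that $\mathbb E_q[g(r)\phi]=0$ for all $q$-centered polynomials $\phi$ of degree at most two. Then $q$ is the unique Gaussian minimizer of $\mathcal D_f(\cdot\|p)$.*

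*Proof.* By affine invariance, assume $q=\mathcal N(0,I)$. Write the other Gaussians as $q_\theta=qs$ with $s\propto e^{\theta\cdot S}$, where $S$ lists an orthonormal basis of the centered polynomials of degree at most two. For small $\theta$,

$$
\|s-1-\theta\cdot S\|_{L^4(q)}\le C|\theta|^2.
$$

All constants in this proof depend only on $f$ and $k$.

The function $s\mapsto sf(r/s)$ has derivative $-g(r)$ at $s=1$. Its second derivative $r^2f''(r/s)/s^3$ is positive, and is at least some $2c_0>0$ for $r,s\in[\frac12,2]$. With $A=\{\frac12\le r\le2\}$, it follows that

$$
sf(r/s)-f(r)\ge-g(r)(s-1)+c_0\mathbf 1_A\min\{(s-1)^2,\tfrac14\}.
$$

By orthogonality and the Cauchy–Schwarz inequality, $|\mathbb E_q[g(r)(s-1)]|\le C\sqrt{\varepsilon_0}\,|\theta|^2$. Since $g$ is strictly increasing with $g(1)=0$, we have $q(A^c)\le C\varepsilon_0$. Moreover,

$$
\mathbf 1_A\min\{(s-1)^2,\tfrac14\}\ge(s-1)^2-\mathbf 1_{A^c}(s-1)^2-4(s-1)^4 .
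$$

Taking expectations gives

$$
\mathcal D_f(q_\theta\|p)-\mathcal D_f(q\|p)\ge c_0|\theta|^2\big(1-C|\theta|-C\sqrt{\varepsilon_0}\big).
$$

For a fixed small $\theta_0$ and all small $\varepsilon_0$, this is positive when $0<|\theta|\le\theta_0$.

For $|\theta|>\theta_0$, we have $\mathrm{TV}(q_\theta,q)\ge2\tau$ for some $\tau>0$, because convergence of Gaussians to $q$ implies convergence of their parameters. By strict convexity, $|r-1|\le\tau+C_\tau f(r)$ for all $r>0$. If $\mathcal D_f(q_\theta\|p)\le\mathcal D_f(q\|p)\le\varepsilon_0$, the triangle inequality through $p$ gives $\mathrm{TV}(q_\theta,q)\le\tau+C_\tau\varepsilon_0$. This is impossible for small $\varepsilon_0$. ∎

The next lemma realizes solutions of Eqn. (4) with Gaussians. Let $M=(1,e^x,G)$ in case 2 and $M=(1,e^x,G,G')$ in case 3, and let $n$ be the length of $M$. In both cases, $G'$ is a linear combination of the entries of $M$, because for $f=af_\alpha+bf_1$ we have

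$$
G'=\alpha G+a+\alpha b+(1-\alpha)be^x. \tag{6}
$$

**Lemma 7.** *Let $0<\varepsilon\le\varepsilon_0$. Let $y_1,\dots,y_n$ be such that the vectors $M(y_i)$ are linearly independent and $W(y_i)<\varepsilon$. Let $w_1,\dots,w_n$ be positive analytic functions near $[0,L]$ with $\sum_iw_i=\sum_iw_ie^{y_i}=1$. Put*

$$
H=\sum_iw_iG(y_i),\qquad T=\sum_iw_iG'(y_i),\qquad\ell(t)=-\int_0^t\frac{\dot H}{T}.
$$

*Then there are a bounded function $u$ on $\mathbb R^k$ and a smooth curve $(q^t)_{0<t<L}$ of diagonal Gaussians such that:*

1. *$\mathbb E_{q^t}e^u=e^{\ell(t)}$;*
2. *$q^t$ is the unique Gaussian minimizer of $\mathcal D_f(\cdot\|q^te^{u-\ell(t)})$, with value less than $\varepsilon$.*

*Proof.* We first choose the law $\nu_t$ that $u$ should have under $q^t$, and then construct $u$.

**Step 1: an analytic curve of laws.** Take a fine grid $x_1<\dots<x_N$ whose range contains all points $y_i+\ell(t)$, and put $x_{N+1}=x_1$. Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. The $j$th *ramp* is the function $x_j+(x_{j+1}-x_j)\zeta$. Let $\mu$ be the law of a uniformly chosen ramp evaluated at a uniform point.

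We seek $\beta>0$ and positive analytic functions $z_j(t)$ such that $\nu_t=\beta\mu+\sum_jz_j(t)\delta_{x_j}$ satisfies

$$
\int M(x-\ell(t))\,d\nu_t=\sum_iw_i(t)M(y_i),\qquad\int W(x-\ell(t))\,d\nu_t<\varepsilon. \tag{7}
$$

First fix $t$. Use only the $n$ grid points nearest to the points $y_i+\ell(t)$, and solve the linear system in Eqn. (7) for their weights. As the mesh tends to zero, the solution tends to $w(t)$ uniformly in $t$. For a fine grid, it is therefore positive and satisfies the inequality, with uniform margins.

Fix such a grid. Give weight $\beta$ to $\mu$ and to each unused grid point, and solve again. For a small $\beta$ independent of $t$, both properties persist.

For this $\beta$, the set $K_t$ of positive vectors $z$ satisfying Eqn. (7) is thus nonempty. It is convex and relatively open in an affine subspace, which is defined by a full-rank linear system that is analytic in $t$. The orthogonal projection $P_t$ onto this subspace is therefore analytic in $t$.

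If $z\in K_{t_0}$, then $P_tz\in K_t$ for $t$ near $t_0$. A partition of unity now gives a continuous selection from $K_t$ on $[0,L]$. Approximating it uniformly by a polynomial and applying $P_t$ gives an analytic selection $z(t)$.

By Eqn. (7), $\nu_t$ is a probability measure with $\int e^xd\nu_t=e^{\ell(t)}$. Also, $\int G(x-\ell)\,d\nu_t=H$ and $\int G'(x-\ell)\,d\nu_t=T$. Differentiating the identity for $H$ gives

$$
\sum_j\dot z_j(t)\,G(x_j-\ell(t))=\dot H+T\dot\ell=0. \tag{8}
$$

**Step 2: deconvolution.** Put $\chi(\tau)=L(1-\cos\tau)/2$. Each $z_j\circ\chi$ is periodic and analytic, so its Fourier coefficients $\hat z_{jm}$ decay exponentially in $|m|$. For $\delta>0$, define

$$
c_j(\xi)=\sum_{m\in\mathbb Z}\frac{\hat z_{jm}\,e^{im\xi}}{\Gamma(1+im\delta)}.
$$

Recall that $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)\ge e^{-\pi|y|}$. Hence $c_j$ is real and smooth for small $\delta$, and it tends uniformly to $z_j\circ\chi$ as $\delta\to0$. Fix $\delta$ such that all $c_j$ are positive. Since $\sum_jz_j=1-\beta$, we also have $\sum_jc_j=1-\beta$.

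For $t=\chi(\tau)$ with $0<\tau<\pi$, let

$$
q^t=\mathcal N(0,\operatorname{diag}(s,s,1,\dots,1)),\qquad s=e^{\tau/\delta}.
$$

Put $R=(h_1^2+h_2^2)/2$ and $\xi=\delta\log R$. Under $q^t$, the variable $R/s$ is standard exponential, so $\mathbb E_{q^t}e^{im\xi}=e^{im\tau}\Gamma(1+im\delta)$. It follows that $\mathbb E_{q^t}c_j(\xi)=z_j(t)$.

We define $u$ as a function of $(h_1,h_2)$, with period $2\pi/3$ in the polar angle. On the circle with a given value of $\xi$, rescale one period to length one. For $j=1,\dots,N$ in turn, let $u$ equal $x_j$ for a length $c_j(\xi)$ and then follow the $j$th ramp for a length $\beta/N$. Put $u=0$ where $h_1=h_2=0$. This function is bounded, and it is smooth off that subspace. Under $q^t$, the angle is uniform and independent of $R$, so $u$ has law $\nu_t$. This proves claim 1.

**Step 3: optimality.** Let $r=e^{u-\ell(t)}$. The centered polynomials of degree at most two are spanned by three groups, and each is orthogonal to $g(r)$.

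- Polynomials with conditional mean zero given $(h_1,h_2)$ are orthogonal to every bounded function of $u$.
- The polynomials $h_1,\ h_2,\ h_1h_2,\ h_1^2-h_2^2$ have angular frequency one or two, whereas $g(r)$ has angular period $2\pi/3$.
- The polynomial $R/s-1$ is a nonzero multiple of $\partial_t\log q^t$. Its orthogonality to $g(r)$ is Eqn. (8).

Finally, $\mathbb E_{q^t}W(\log r)<\varepsilon$ by Eqn. (7). Lemma 6 now gives claim 2. ∎

### A.4 Proof of Theorem 3

**Part 1 and Eqn. (3).** Let $f=af_\alpha+bf_1$, allowing $a=0$. Then

$$
g(r)=a\,\frac{r^\alpha-1}{\alpha}+b(r-1),
$$

where the fraction means $\log r$ if $\alpha=0$. Consider a global minimizer in the form of Lemma 1.

By regularity, $e^u$ has a moment of order greater than one under each $q_v$. If $a>0$, the same holds for $e^{\alpha u}$, or for $u$ when $\alpha=0$. For Gaussians $q$ near $q_v$, fixed powers of $q/q_v$, its logarithm, and their parameter derivatives are bounded by $Ce^{\kappa\|h\|^2}$, with $\kappa$ as small as desired. Hölder's inequality therefore justifies the differentiations below and shows that $\ell$ is smooth.

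The derivative of $qf(p/q)$ in $q$ is $-g(p/q)$, and $\nabla_vq_v$ is tangent to $\mathcal Q$. Lower level optimality thus gives $\int\nabla_vq_v\,g(r_v)\,dh=0$. With $H=\mathbb E_{q_v}G(u-\ell)$ and $T=\mathbb E_{q_v}G'(u-\ell)>0$, we obtain

$$
\nabla H=-T\,\nabla\ell .
$$

Since $\mathbb E_{q_v}r_v=1$, we have $H=a(\alpha-1)\mathcal D_\alpha(q_v\|p_v)$. By Eqn. (6), $T=a+b+\alpha H$.

If $a=0$, then $H=0$, so $\ell$ is constant and $p=\rho$. If $a>0$, then $Te^{\alpha\ell}$ is constant for $\alpha\ne0$, and $H+(a+b)\ell$ is constant for $\alpha=0$. Together with Eqn. (2), this proves Eqn. (3). The argument holds for all $k\ge1$.

**The rate in part 2.** If $\mathcal D_f\le\varepsilon$ everywhere, then $\mathcal D_\alpha\le\varepsilon/a$. Eqn. (3) gives $p/\rho=1+O(\varepsilon)$ uniformly, which is the upper bound.

For the lower bound, take $(y_1,y_2,y_3)=(-\eta,0,\eta)$ with $\eta^2=c\varepsilon$, where the constant $c$ is small enough that $W(y_i)<\varepsilon$. The vectors $M(y_i)$ are independent because $g''(r)=a(\alpha-1)r^{\alpha-2}$ never vanishes.

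Let $\nu$ be the law on $\{\pm\eta\}$ with $\int e^yd\nu=1$. For $0\le t\le1$, let $w(t)$ be the weights of $\frac{2-t}3\delta_0+\frac{1+t}3\nu$. Since $f_\alpha(e^{\pm\eta})=\eta^2/2+O(\eta^3)$ and $T=a+b+O(\eta)$, Lemma 7 applies with

$$
\ell(t)=\tfrac16\lambda(1-\alpha)\eta^2t+O(\eta^3).
$$

Fix a smooth nonconstant function $t(v)$ with values in $(0,1)$. Set $q_v=q^{t(v)}$ and $\tilde p=\rho q_ve^u$. By Lemma 1, this is a global minimizer, and

$$
\mathrm{TV}(p,\rho)=\tfrac1{12}\lambda|1-\alpha|\,\eta^2\,\mathbb E_\rho|t-\mathbb E_\rho t|+O(\eta^3)=\Omega(\varepsilon).
$$

**Part 3.** We may assume $\varepsilon\le\varepsilon_0$. By Lemma 5, $\det[M(y_1),\dots,M(y_4)]$ is a nonzero analytic function on $\mathbb R^4$, so it is nonzero on a dense set. Choose a point of this set whose coordinates take both signs and satisfy $W(y_i)<\varepsilon$.

There are positive weights $w_i^0$ with $\sum_iw_i^0=\sum_iw_i^0e^{y_i}=1$. Write $\sum_iw_i^0M(y_i)=(1,1,H_0,T_0)$, where $T_0>0$. For small $\kappa>0$, the system

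$$
\sum_iw_i(t)M(y_i)=(1,\ 1,\ H_0+\kappa\sin t,\ T_0+\kappa\cos t)
$$

defines positive analytic periodic weights. For these weights,

$$
\dot\ell(t)=\frac{T_0}{T_0+\kappa\cos t}-1,\qquad\text{with mean}\qquad\gamma=\frac{T_0}{\sqrt{T_0^2-\kappa^2}}-1>0 .
$$

Since $\dot\ell$ is periodic and $O(\kappa)$, we have $|\ell(t)-\gamma t|\le C\kappa$ for all $t$.

Let $\psi=\log(p^\star/\rho)$, $t(v)=1+(\psi(v)-\inf\psi)/\gamma$ and $L=1+\sup_vt(v)$. Apply Lemma 7, and set $q_v=q^{t(v)}$ and $\tilde p=\rho q_ve^u$. This is a global minimizer whose lower level loss is less than $\varepsilon$ everywhere.

Up to an additive constant, $\ell(t(v))$ is within $C\kappa$ of $\psi(v)$. Eqn. (2) then gives $|\log(p/p^\star)|\le2C\kappa$, which is at most $\varepsilon$ for small $\kappa$.

Finally, for every smooth compactly supported density $\rho_1$ and every $0<c<1$, the mixture $(1-c)\rho_1+c\rho$ is an admissible $p^\star$. Its total variation distance from $\rho$ can be arbitrarily close to one. Since $\kappa$ can be arbitrarily small, $\mathrm{Err}(\varepsilon)=1$. ∎

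### A.5 Proof of Theorem 4

**The case $k=1$.** Consider a global minimizer with $q_v=\mathcal N(m(v),s(v))$. If the encoder is constant, then so is $\ell$. Otherwise, there is a line segment in $\mathbb R^d$ along which either $\dot s\ne0$ throughout, or $\dot s=0$ and $\dot m\ne0$ throughout.

Let $F(m,s)=\mathbb E_{\mathcal N(m,s)}u$. By regularity, $F$ is smooth near each point $(m(v),s(v))$ and entire in $m$, and it satisfies $\partial_sF=\frac12\partial_m^2F$. Write $F_j$ for $\partial_m^jF$ evaluated along the segment. Stationarity of

$$
\mathrm{KL}(q\|p_v)=\mathrm{KL}(q\|q_v)-\mathbb E_qu+\ell(v) \tag{9}
$$

at $q=q_v$ gives $F_1=F_2=0$ on the segment. The chain rule gives $\dot F_j=\dot mF_{j+1}+\frac12\dot sF_{j+2}$. In either case, induction shows that $F_j=0$ for all $j\ge1$.

Hence $F(\cdot,s)$ is constant for some $s$. By uniqueness of the two-sided Laplace transform, $u$ is constant almost everywhere, so $p=\rho$.

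**Necessity for $k\ge2$.** By Appendix A.4, $p$ is smooth and $p/\rho$ is proportional to $e^{\mathrm{KL}(q_v\|p_v)}\ge1$.

**Sufficiency for $k\ge2$.** Define

$$
\psi_\omega(x)=\sin(\omega x)-\omega e^{-\omega^2/2}x,\qquad K(m,s)=\mathrm{KL}(\mathcal N(m,s)\|\mathcal N(0,1))=\tfrac12(m^2+s-1-\log s).
$$

The mean of $\psi_\omega$ under $\mathcal N(m,s)$ is

$$
\Lambda(m,s)=e^{-\omega^2s/2}\sin(\omega m)-\omega e^{-\omega^2/2}m.
$$

We claim that there are constants $C_0>0$ and $\omega_0>1$ such that, for all $\omega\ge\omega_0$, $m\in\mathbb R$ and $s>0$,

$$
|\Lambda(m,s)|\le\frac{C_0}{\log\omega}\,K(m,s). \tag{10}
$$

First consider the box $|m|\le1$, $\frac12\le s\le2$. There the second derivatives of $\Lambda$ are $O(\omega^4e^{-\omega^2/4})$, and $\Lambda$ and its gradient vanish at $(0,1)$. Since $K\ge c(m^2+(s-1)^2)$ on the box, Eqn. (10) holds there.

Outside the box, $K\ge c(1+|m|)$, which controls the linear term of $\Lambda$. If $s\ge1/\omega$, the sine term is at most $e^{-\omega/2}$ in absolute value. If $s<1/\omega$, it is at most $1$, while $K\ge(\log\omega-1)/2$. This proves Eqn. (10).

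For $x\sim\mathcal N(0,1)$, the variable $\psi_\omega(x)$ has mean zero. As $\omega\to\infty$, it converges in law to the sine of a uniform angle. Increasing $\omega_0$, we may therefore assume that $\Pr(\psi_\omega(x)\ge\frac14)\ge\frac14$ for all $\omega\ge\omega_0$. Put

$$
B(y)=4\log\big(4(1+e^y)\big),\qquad\omega(y)=\omega_0e^{2C_0B(y)}.
$$

The map $A\mapsto\mathbb Ee^{A\psi_\omega(x)}$ sends $(0,\infty)$ onto $(1,\infty)$ and has a positive derivative. So the equation

$$
\mathbb E_x\,e^{A(y)\psi_{\omega(y)}(x)}=1+e^y
$$

defines a smooth function $A(y)>0$. The left side is at least $\frac14e^{A(y)/4}$, so $A(y)\le B(y)$. Hence $C_0A(y)/\log\omega(y)\le\frac12$.

Write $h=(x,y,h_3,\dots,h_k)$, and set

$$
u(h)=A(y)\psi_{\omega(y)}(x),\qquad q^t=\mathcal N((0,t,0,\dots,0),I).
$$

Then $u$ is smooth and $|u|\le B(y)+C|x|$, which gives regularity. Also, $\mathbb E_{q^t}e^u=1+e^{t+1/2}$.

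Under any Gaussian $q$, the law of $x$ given $y$ has the form $\mathcal N(m(y),s)$. Eqn. (10) and the chain rule for the KL divergence give, for every $t$,

$$
|\mathbb E_qu|\le\tfrac12\mathbb E_qK(m(y),s)\le\tfrac12\mathrm{KL}(q\|q^t).
$$

By the identity in Eqn. (9), $q^t$ is the unique Gaussian minimizer of $\mathrm{KL}(\cdot\|p^t)$, where $p^t\propto q^te^u$.

Finally, choose $0<c<\inf p^\star/\rho$, and let

$$
t(v)=\log\Big(\frac{p^\star(v)}{c\rho(v)}-1\Big)-\frac12,\qquad q_v=q^{t(v)},\qquad\tilde p=\rho q_ve^u.
$$

Then $e^{\ell(v)}=p^\star(v)/(c\rho(v))$. By Lemma 1, this pair is a global minimizer with $p=p^\star$. ∎
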